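\documentclass[preprint, authoryear, 11pt]{elsarticle}

\usepackage{amsmath, amssymb, bm, fullpage}

\newcommand{\E}{\mathop{\mathbb E}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}
\newproof{proof}{Proof}

\begin{document}

\title{\textsc{From Truthful Subgames to Truthful Forums: A Short Proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ban (2018) reduces the strategy-proofness of a discounted market scoring rule, with any number of experts, signals and predictions, to that of its Alice-Bob-Alice subgames. We prove this reduction by regrouping one sum, without induction. The setting is Ban's: a fixed finite schedule, a non-positive proper scoring rule, and predictions from which the predictor's signals can be recovered.

In a subgame, we let Alice misrepresent any signal she has received so far. This is equivalent to testing only her current prediction whenever a truthful prediction cancels her earlier lies, as the original argument tacitly assumes. An example shows that without that assumption the narrower test does not imply a truthful forum.
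\end{abstract}

\maketitle

\section{Introduction}

A forecaster who will be consulted again tomorrow may have a reason to mislead today.

Take a panel of economists who publish running forecasts of next year's inflation. Each reads the forecasts of the others, and revises her own as data arrive. Under the market scoring rule of \cite{Hanson03}, each is paid the amount by which her forecast improves on the score of the one it replaces. An economist who misleads her colleagues takes a loss at first, but may more than recover it by correcting the errors she caused.

\cite{Ban18} counters this by {\em discounting}: the later a prediction is made, the less weight its score receives. His general result, Theorem 15, states that a discount which makes every two-player subgame truthful and prompt does the same for the whole forum. Our aim is a short and complete proof of this theorem.

\subsection{The Problem with Repeated Predictions}

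In an Alice-Bob-Alice subgame one expert predicts, others follow, and the first predicts again. She has a single occasion to lie. In a forum she may plan many lies, each prepared by those before it.

The original proof deals with this by backward induction. It selects the last deviation, merges the experts who follow it into one player, and applies a theorem on the two-player game. That argument needs a deviation to stop affecting Alice's reward once she has predicted again, and so it depends on what the others believe after a lie.

\subsection{Our Results}

We measure, at every time, how far the score of the standing prediction falls short of the score it would have if everyone were truthful. Alice pays the shortfall she leaves behind, and collects the shortfall she finds when she returns. The subgame hypothesis says that, in expectation, she collects no more than she paid. Properness says that expected shortfalls are non-negative. The first fact bounds the reward of every strategy, and the second shows that truthfulness attains the bound.

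This proves Theorem \ref{main}, for a fixed finite schedule, a non-positive proper scoring rule and invertible inferences. It covers repeated lies, silence, and play after Alice's own deviations in one calculation, and uses no result of \cite{Ban18}.

One definition requires care. \cite{Ban18} does not spell out the subgame of an Alice who has already spoken. We take her signal to be everything she has observed, and let her misrepresent any of it. One could instead hold her earlier statements fixed. The two versions coincide when a truthful prediction cancels earlier lies, for instance when her latest prediction alone reveals all her signals. Without such a condition, the theorem is false for the second version (Proposition \ref{counter}).

The same shortfalls give sufficient discounts against lying in the three-move game with imperfectly correlated normal signals, under logarithmic or quadratic scoring (Proposition \ref{normal}).

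\subsection{Related Literature}

For proper scoring rules see \cite{Gneiting07}. Payment by score differences, and the resulting cancellation of consecutive payments, is due to \cite{Hanson03}. \cite{Chen10} analyzed the Alice-Bob-Alice game and passed from it to many players by merging the intermediate traders. They also proposed a different form of discounting. \cite{CW16} characterized immediate revelation by informational substitutes.

The model, the mechanism and the theorem treated here are from \cite{Ban18}. That Alice gains what Bob loses is his Theorem 1, and this constant-sum view also appears in \cite{ACWX20}. The closest precursor of our calculation is Lemma 5 of \cite{Ban17}. For normal signals and logarithmic scoring, it writes the profit from one lie as a difference of two quadratic losses, and a separate argument is used there to confine the effect of the lie. Our contribution is to sum such differences along an arbitrary strategy and bound the sum on both sides, which replaces both that argument and the induction.

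Section \ref{formulation} sets out the model and Section \ref{forum} proves the theorem. Section \ref{subgames} examines its hypothesis, and Section \ref{discussion} concludes. The Appendix holds the calculations for Section \ref{subgames}, on which the theorem does not depend.

\section{Problem Formulation}
\label{formulation}

\subsection{Basics}

Risk-neutral experts predict a variable $\lambda$. The joint distribution of $\lambda$ and all signals is common knowledge. A fixed schedule determines when signals arrive and who may predict when. We number the prediction opportunities $t=1,\ldots,T$, each belonging to one player. A public signal counts as the opportunity of an unpaid player who always predicts truthfully.

At her opportunity an expert either replaces the standing prediction or keeps silent. Predictions are distributions of $\lambda$. They may be confined to a parametric family that contains the truthful ones.

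Let $S$ be a scoring rule, and write $S(\bm p,\bm q):=\E_{r\sim\bm q}S(\bm p,r)$. The rule is {\em proper}, meaning that $S(\bm p,\bm q)\le S(\bm q,\bm q)$. It is {\em strictly proper} if equality forces $\bm p=\bm q$. As in \cite{Ban18}, $S$ is non-positive and the discount $k(t)>0$ is weakly decreasing.\footnote{The sign of $S$ and the monotonicity of $k$ are used only to deal with silence.} All scores are assumed to have finite expectations.

Let $\bm p_t$ be the prediction standing after opportunity $t$, and let $t'\le t$ be the time it was made. The prior is made at time $0$. The discounted score of $\bm p_t$ is
\[
V_t:=k(t')\,S(\bm p_t,\lambda),
\]
and the expert who owns opportunity $t$ is paid $V_t-V_{t-1}$. Silence therefore pays $0$.

\subsection{Inferences from Predictions}

Let $Z_t$ list, for each player, the signals he had received by his latest opportunity up to and including $t$. This list grows with $t$. Let $\bm P_t$ be the distribution of $\lambda$ given $Z_t$, and put
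\[
V^*_t:=k(t)\,S(\bm P_t,\lambda).
\]

We keep the informational assumptions of \citet[Sections 2.1 and 2.3]{Ban18}. Players take each other's predictions as truthful.\footnote{Any commonly known rule may be used to interpret a silence, or a prediction that contradicts an earlier one.} Inference is invertible: given whatever was said before, a truthful prediction reveals the signals its maker has received. Thus $V_t=V^*_t$ when everyone is truthful.

Fix one expert, Alice, and let all others be truthful. Whatever she has said, at her opportunity $t$ she knows exactly $Z_t$, so her truthful prediction is $\bm P_t$. Under any pure strategy of hers, $\bm p_t$ and $t'$ are functions of $Z_t$, since no move up to $t$ uses any other signal. Mixed strategies are averages of pure ones and need no separate treatment.

The forum is {\em truthful} if, for every expert, at each of her opportunities and whatever she did earlier, predicting truthfully from then on is a best response to truthfulness by the others. This is the equilibrium requirement of \citet[Section 1.2]{Ban18}. It is also {\em prompt} if leaving $\bm p_t\ne\bm P_t$, by a lie or by silence, is strictly worse at every opportunity of hers but the last, where there is no later time to wait for.

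\subsection{Maximizing the Reward in a Subgame}
\label{subgame}

Let $s<u$ be consecutive opportunities of Alice, and let Bob stand for all the players in between. The {\em subgame} $(s,u)$ is the following Alice-Bob-Alice game. Alice holds $a$, her signals in $Z_s$. The rest of $Z_s$ is absorbed into the prior. Bob holds $b$, the signals that $Z_{u-1}$ adds to $Z_s$. Write $g(a):=\bm P_s$ and $h(a,b):=\bm P_{u-1}$.

Alice's first move in this game is the {\em account} $\hat a$ of $a$ that her moves, up to and including $s$, leave with the others. It may be false, and a silence may leave it incomplete. If she speaks at $s$ she predicts $g(\hat a)$, and Bob goes on to predict $h(\hat a,b)$. Her prediction at $u$ ends the game, so it is truthful. She earns
\[
(V_s-V_{s-1})+(V^*_u-V_{u-1})=(V^*_u-V_{s-1})-(V_{u-1}-V_s).
\]
The opening score $V_{s-1}$ and the closing score $V^*_u$ are fixed in the subgame. So she seeks to minimize the expectation of Bob's reward $V_{u-1}-V_s$, which is Theorem 1 of \cite{Ban18}.

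Accordingly, the subgame is {\em truthful} if no account does better than the true one: for every value of $Z_s$ and every account she can give,
\begin{equation}
\label{hyp}
\E[V_{u-1}-V_s\mid Z_s]\ \ge\ \E[V^*_{u-1}-V^*_s\mid Z_s].
\end{equation}
It is also {\em prompt} if the inequality is strict whenever $\bm p_s\ne\bm P_s$. For announced accounts, \eqref{hyp} says that $\hat a=a$ minimizes
\[
k(u-1)\,\E\bigl[S(h(\hat a,b),h(a,b))\mid Z_s\bigr]-k(s)\,S(g(\hat a),g(a)),
\]
which is the criterion of \citet[Corollary 2]{Ban18} for the discounted rule.

\section{Strategy-Proof Forums}
\label{forum}

\begin{theorem}
\label{main}
In the model of Section \ref{formulation}, suppose that the discount makes every Alice-Bob-Alice subgame truthful. Then the forum is truthful. If every subgame is also prompt, so is the forum. If $S$ is strictly proper, the preference for truth is strict at each expert's last opportunity as well.
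\end{theorem}

\begin{proof}
Fix Alice and let $D_t:=V^*_t-V_t$ be the shortfall at time $t$. Since $\bm p_t$ and $t'$ are functions of $Z_t$,
\begin{equation}
\label{proper}
\E[V_t\mid Z_t]=k(t')S(\bm p_t,\bm P_t)\le k(t)S(\bm p_t,\bm P_t)\le k(t)S(\bm P_t,\bm P_t)=\E[V^*_t\mid Z_t],
\end{equation}
where we used $k(t')\ge k(t)$, $S\le0$ and properness. That is, $\E[D_t\mid Z_t]\ge0$.

Fix any history at which Alice is to move, and let $t_1<\dots<t_m$ be her remaining opportunities, starting with the present one. Take any continuation strategy and put $L_t:=\E[D_t\mid Z_{t_1}]$. Substituting $V_t=V^*_t-D_t$, her expected remaining reward is
\begin{equation}
\label{sum}
\sum_{j=1}^m\E[V_{t_j}-V_{t_j-1}\mid Z_{t_1}]
\;=\;C+\sum_{j=1}^{m-1}\bigl(L_{t_{j+1}-1}-L_{t_j}\bigr)-L_{t_m},
\end{equation}
where $C:=L_{t_1-1}+\sum_{j=1}^m\E[V^*_{t_j}-V^*_{t_j-1}\mid Z_{t_1}]$ does not depend on the continuation.

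Taking expectations given $Z_{t_1}$ in \eqref{hyp} shows that each bracket in \eqref{sum} is at most $0$. Doing so in \eqref{proper} shows that $L_t\ge0$ for $t\ge t_1$. Hence every continuation earns at most $C$. The truthful continuation has $L_{t_j}=0$ for every $j$, so it earns at least $C$, and is optimal.

Finally, suppose that $\bm p_{t_1}\ne\bm P_{t_1}$. If $m>1$ and the subgame $(t_1,t_2)$ is prompt, the first bracket is negative. If $m=1$ and $S$ is strictly proper, then $L_{t_m}>0$ by \eqref{proper}. In both cases she earns less than $C$.
\qed
\end{proof}

\section{Which Subgames are Truthful?}
\label{subgames}

\subsection{Earlier Lies}

Condition \eqref{hyp} lets Alice misrepresent all of $a$. A narrower test holds her earlier moves fixed. Call a subgame {\em stepwise truthful} if, after every past, a truthful prediction at $s$ minimizes the left side of \eqref{hyp} among her moves at $s$. Call it {\em stepwise prompt} if, in addition, every move with $\bm p_s\ne\bm P_s$ does strictly worse.

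Say that truthful predictions {\em repair} the past if a truthful prediction at $s$ always leads to $V_{u-1}=V^*_{u-1}$. Such a prediction then makes the two sides of \eqref{hyp} equal, whatever the past. So under repair the two tests coincide, and Theorem \ref{main} holds with either.

Repair holds when $g$ is one-to-one and the others read $\hat a$ from Alice's latest prediction. This is Ban's invertibility assumption, applied to all her signals at once. His induction uses repair at the point where it equates Alice's gain from a deviation with the loss of the experts who speak before her next prediction. If each prediction reveals only her newest signal, repair can fail, and the stepwise test is no longer enough.

\begin{example}
\label{ex}
Let $e_1,\ldots,e_5$ be independent standard normal variables, and let $\lambda=e_1+\dots+e_5$. Scoring is logarithmic, $S(\bm p,r)=\log p_r$. Experts announce the mean of a normal distribution, whose variance is set by the model. Silence is read as a claim that the new signal is $0$.
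\begin{itemize}
\item At time 1, Alice observes $a_1=e_1$ and predicts.
\item At time 2, Bob observes $b_1=e_1+e_2$ and predicts.
\item At time 3, Alice observes $a_2=e_3$ and predicts.
\item At time 4, Carol observes $b_2=e_2+e_3+e_4$ and predicts.
\item At time 5, Alice predicts again.
\end{itemize}
\end{example}

\begin{proposition}
\label{counter}
In Example \ref{ex}, every subgame is stepwise truthful and stepwise prompt, for every discount. Yet the forum is not truthful when $k(1)<4k(4)$.
\end{proposition}

\begin{proof}
See Appendix.
\end{proof}

Alice's lie about $a_1$ has no effect on Bob, survives her truthful second prediction, and then misleads Carol. Condition \eqref{hyp} detects this lie in the subgame $(3,5)$, while the stepwise test misses it.

\subsection{Normal Signals}

Condition \eqref{hyp} compares two shortfalls, and for normal signals both are explicit. Here we consider the three-move game in which Alice must announce some $\hat a\in\mathbb R$ at time $1$, and Bob predicts at time $2$.

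\begin{proposition}
\label{normal}
Let $\lambda$ be normal with accuracy (inverse variance) $\tau_C$. Let the errors $a-\lambda$ and $b-\lambda$ be centered, jointly normal and independent of $\lambda$, with accuracies $\tau_A,\tau_B$ and correlation $|\rho|<1$. Put
\[
\tau_g:=\tau_A+\tau_C,\qquad
\tau_h:=\frac{\tau_A-2\rho\sqrt{\tau_A\tau_B}+\tau_B}{1-\rho^2}+\tau_C,\qquad
w:=\frac{\tau_A-\rho\sqrt{\tau_A\tau_B}}{1-\rho^2},\qquad
R:=\frac{w^2\tau_g}{\tau_A^2\tau_h}.
\]
Every $\hat a\ne a$ is strictly worse than the truth under logarithmic scoring if $k(1)/k(2)>R$. The same holds under quadratic scoring, $S(\bm p,r)=2p_r-\bm p\cdot\bm p-1$, if $k(1)/k(2)>\sqrt{\tau_h/\tau_g}\,\max(1,R)$.
\end{proposition}

\begin{proof}
See Appendix.
\end{proof}

The number $R$ is the bound in Proposition 13 of \cite{Ban18}. The second bound gives an explicit discount for the existence claim of his Proposition 14.

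\section{Discussion}
\label{discussion}

The passage from subgames to the forum rests on the identity \eqref{sum}. Truthful subgames bound it from above and properness bounds it from below, so there is no need to order the deviations or to follow a lie through later beliefs.

Like the original statement, Theorem \ref{main} is a reduction. It does not assert that a suitable discount exists in every forum, or that the truthful equilibrium is the only one. Example \ref{ex} also carries a lesson for applying it: when a lie can outlast a truthful prediction, the subgames must be tested against misstatements of old signals as well as new ones.

\appendix

\section{Proof of Proposition \ref{counter}}

\begin{proof}
For $t\le4$, knowing $Z_t$ is equivalent to knowing $e_1,\ldots,e_t$. Hence
\[
\bm P_1=N(a_1,4),\qquad \bm P_2=N(b_1,3),\qquad \bm P_3=N(b_1+a_2,2),\qquad \bm P_4=\bm P_5=N(a_1+b_2,1).
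\]
Each prediction reveals its maker's new signal. All variances are at least $1$, so all densities are below $1$ and the scores are non-positive.

Only Alice predicts more than once, so the subgames are $(1,3)$ and $(3,5)$. Bob predicts $N(b_1,3)$ whatever she does at time $1$. Carol predicts $N(\hat a_1+b_2,1)$, where $\hat a_1$ is Alice's claim at time $1$, whatever she does at time $3$. In both subgames, then, her move at $s$ has no effect on $V_{u-1}$. By \eqref{proper} and the strict properness of the logarithmic rule, both are stepwise truthful and stepwise prompt.

Now let Alice claim $\hat a_1=a_1+\delta$ with $\delta\ne0$, and predict truthfully at times $3$ and $5$. Shifting the mean of a normal distribution of variance $\sigma^2$ by $\delta$ lowers its expected logarithmic score by $\delta^2/(2\sigma^2)$. So she loses $k(1)\delta^2/8$ in expectation at time $1$. Her reward at time $3$ is unchanged. At time $5$ she gains an expected $k(4)\delta^2/2$ by correcting Carol. Her net gain is $\delta^2\,(4k(4)-k(1))/8$, which is positive when $k(1)<4k(4)$.
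\qed
\end{proof}

\section{Proof of Proposition \ref{normal}}

\begin{proof}
The inverse of the covariance matrix of the errors is
\[
\frac1{1-\rho^2}\begin{pmatrix}\tau_A&-\rho\sqrt{\tau_A\tau_B}\\-\rho\sqrt{\tau_A\tau_B}&\tau_B\end{pmatrix}.
\]
Its first row sums to $w$, and all its entries sum to $\tau_h-\tau_C$. Completing the square shows that $g(a)$ and $h(a,b)$ are normal with accuracies $\tau_g$ and $\tau_h$. Their means are affine in $a$, with slopes $\tau_A/\tau_g$ and $w/\tau_h$.

Announcing $\hat a\ne a$ therefore shifts each mean by a fixed amount $d$. Put $y:=\tau_A^2(\hat a-a)^2/\tau_g>0$. The product $\tau d^2$ of accuracy and squared shift is $y$ for $g$ and $Ry$ for $h$. By Section \ref{subgame}, the lie is strictly unprofitable if the expected shortfall at time $1$ exceeds that at time $2$.

Under logarithmic scoring a shift costs $\tau d^2/2$. The two shortfalls are $k(1)y/2$ and $k(2)Ry/2$, which proves the first claim.

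Under quadratic scoring a shift costs the squared $L^2$ distance between the two densities, which is an absolute constant times $\sqrt\tau\,(1-e^{-\tau d^2/4})$. Up to that constant the shortfalls are
\[
k(1)\sqrt{\tau_g}\,(1-e^{-y/4})\qquad\text{and}\qquad k(2)\sqrt{\tau_h}\,(1-e^{-Ry/4}).
\]
For $x>0$ we have $1-e^{-Rx}\le\max(1,R)(1-e^{-x})$, by monotonicity if $R\le1$ and by concavity if $R\ge1$. The second claim follows.
\qed
\end{proof}

\end{document}
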